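\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\SW}{\mathrm{S}\mathbb{W}}
\newcommand{\PP}{\mathcal{P}_{2}(\R^{D})}
\newcommand{\og}{\overline{\gamma}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{Mixability with Hidden Outcomes:\\
Online Aggregation in Wasserstein Distance\\ from One Sample per Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prediction with expert advice when the outcome stays hidden and the learner sees only a random signal, such as one sample from the distribution being forecast. For convex losses, under mild regularity conditions, we determine exactly which guarantees of the form ``$c$ times the loss of the best of $N$ experts plus $a\ln N$'' are achievable. This extends Vovk's characterization from revealed to hidden outcomes. Our main application is to the squared Wasserstein-2 distance and its sliced version. If the experts' forecasts satisfy a Poincar\'e inequality and lie at bounded distance from each other, one sample per step suffices for the factor $2+\varepsilon$ with additive term $O(\varepsilon^{-1}\ln N)$. The bound depends neither on the game length nor on the dimension, and the hidden distributions need only have finite second moments. The factor $2$ and the order $\varepsilon^{-1}$ are optimal, and the Poincar\'e inequality cannot be dropped. We also find the optimal factor for arbitrary experts and general transport costs on a compact space.
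\end{abstract}

\section{Introduction}

In prediction with expert advice \cite{vovk}, a learner repeatedly merges the forecasts of $N$ experts and tries to do almost as well as the best of them. Usually the outcome is announced at the end of every step. We consider the game in which it is not: each outcome $\omega\in\Omega$ determines a known distribution $K_{\omega}$ on a set of signals $\mathcal{Y}$, and the learner sees one draw from it.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Protocol 1: Prediction with Expert Advice and Hidden Outcomes}

\smallskip
\textbf{Parameters:} number of experts $N$; game length $T$; loss $\lambda:\Gamma\times\Omega\to[0,\infty)$; set of allowed advice $\Gamma_{0}\subset\Gamma$; signal distributions $K_{\omega}$.

\smallskip
\textbf{For} $t=1,\dots,T$:

\quad 1. The experts announce $\gamma_{t}^{1},\dots,\gamma_{t}^{N}\in\Gamma_{0}$.

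\quad 2. The learner announces $\og_{t}\in\Gamma$.

\quad 3. Nature chooses $\omega_{t}\in\Omega$ and keeps it secret.

\quad 4. A signal $y_{t}\sim K_{\omega_{t}}$ is announced.
\end{minipage}}
\end{center}

The cumulative losses $H_{T}=\sum_{t\le T}\lambda(\og_{t},\omega_{t})$ and $L_{T}^{n}=\sum_{t\le T}\lambda(\gamma_{t}^{n},\omega_{t})$ are unknown to the learner. The experts and Nature are run by an adversary who sees all previous moves.

\begin{definition}[Achievable guarantee]
Let $c,a>0$ and $b\ge0$. The triple $(c,a,b)$ is \textbf{achievable} if for all $N,T$ the learner has a strategy such that, for every adversary and every $n$,
\begin{equation}
\E H_{T}\le c\,\E L_{T}^{n}+a\ln N+bT .
\label{eq-achievable}
\end{equation}
When $b=0$ we speak of the pair $(c,a)$.\footnote{Strategies are deterministic, and the expectation is over the signals. Our lower bounds hold for randomized learners with the same proofs. If $\mathcal{Y}$ is countable, no question of measurability arises. Otherwise $\lambda$, $K$ and all strategies are required to be measurable.}
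\end{definition}

For \textbf{revealed outcomes} ($y_{t}=\omega_{t}$) the achievable pairs were found by Vovk \cite{vovk}. In particular, $(1,1/\eta)$ is achievable exactly for $\eta$-mixable losses. Korotin, V'yugin and Burnaev \cite{kvb} proved that mixability survives integration, and deduced it for many losses between probability distributions. Among transport losses they covered the real line, and the sliced Wasserstein-2 distance for experts that are scaled and translated copies of one measure. Paris \cite{paris} obtained a mixability-type inequality for the Wasserstein-2 distance $\WW_{2}$ on $\R^{D}$ under strong convexity of transport potentials.

In \textbf{probabilistic forecasting}, however, the true distribution $\omega$ is rarely revealed. One observes a sample $y\sim\omega$. For losses generated by proper scoring rules it is harmless to replace $\omega$ by $\delta_{y}$. For transport losses it is not \cite{bellemare}: the expectation of $\WW_{2}^{2}(\gamma,\delta_{y})$ is minimized by a point mass, and the correct forecast $\gamma=\omega$ is charged twice as much. Nor can the loss be estimated accurately. Even from $T$ samples of a fixed $\omega$, the worst-case error in estimating a Wasserstein distance is at least of order $(T\ln T)^{-1/D}$ in high dimension \cite{nwr}. So it is not clear that any dimension-free guarantee is possible.

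The closest statistical problem is \textbf{hypothesis selection}, where the outcome and the advice do not change with time. It is classical for total variation \cite{yatracos} and Hellinger distance \cite{birge}. For total variation the optimal factor is $2$ \cite{chan,bkm}, and it is now attained with the optimal sample size \cite{aamand,kale}. The method of \cite{bkm} extends to integral probability metrics such as $\WW_{1}$. It ends with the triangle inequality, which for a squared distance gives the factor $4$. We are not aware of an earlier dimension-free result for $\WW_{2}^{2}$ with the optimal factor, or with a remainder of order $\ln N/T$ for an arbitrary $\omega$.

Prediction from \textbf{noisy feedback} was studied in \cite{weissman} for binary sequences. For general feedback, the information ratio \cite{russo,lg,lattimore} and the decision-estimation coefficient \cite{foster} give upper and lower bounds on the regret, but do not identify the constants. The duality behind our upper bounds comes from that line of work.

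\medskip\noindent\textbf{Our contributions are the following.}
\begin{enumerate}
\item We define mixability for hidden outcomes. For regular games we prove that it is equivalent, with the same constants, to achievability and to a one-step inequality involving mutual information (Theorem \ref{thm-main}).
\item For $\WW_{2}^{2}$ and its sliced version we achieve the pair $(2+\varepsilon,\,CB/\varepsilon)$, in expectation and with high probability (Theorem \ref{thm-w2}). Here $C$ is an absolute constant, and $B$ bounds the Poincar\'e constants of the experts' forecasts and their squared mutual distances.
\item We prove matching lower bounds (Theorem \ref{thm-lower}) and derive a dimension-free oracle inequality for i.i.d.\ data with the optimal leading constant (Corollary \ref{cor-iid}).
\item For arbitrary experts and a general transport cost on a compact space, we express the optimal factor through the ground cost (Theorem \ref{thm-cost}). For $\WW_{p}^{p}$ it is $\max(2,2^{p-1})$.
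\end{enumerate}

\noindent\textbf{Outline.} Section \ref{sec-prelim} contains the definitions. Section \ref{sec-main} states and proves the characterization. Section \ref{sec-prob} treats transport losses and begins with a summary table. Appendix \ref{app-poincare} proves a known transport inequality, and Appendix \ref{app-aa} analyses the learner's algorithm.

\section{Preliminaries}
\label{sec-prelim}

In the classical game the update of the weights is fixed in advance, and only the aggregated forecast has to be chosen. With hidden outcomes both must be chosen together. We write $\Delta_{N}$ for the probability simplex.

\begin{definition}[Mixability with hidden outcomes]
The game is $(c,a,b)$-\textbf{mixable} if the following holds for all $N$, all $\alpha\in\Delta_{N}$ with positive entries and all $\gamma^{1},\dots,\gamma^{N}\in\Gamma_{0}$. There are a forecast $\og\in\Gamma$ and an update rule $y\mapsto(\alpha^{n}(y))_{n}\in\Delta_{N}$ such that, with $\psi=\ln$,
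\begin{equation}
\lambda(\og,\omega)\le c\,\lambda(\gamma^{n},\omega)+a\int\psi\Big(\frac{\alpha^{n}(y)}{\alpha^{n}}\Big)dK_{\omega}(y)+b
\qquad\text{for all }n\text{ and }\omega .
\label{eq-mix}
\end{equation}
\end{definition}

For high-probability bounds we also use \eqref{eq-mix} with $\psi=\psi_{*}$, where $\psi_{*}(x)=4(1-x^{-1/2})$. Both functions are concave and increasing, and we set $\psi(0)=-\infty$.

\begin{example}[Revealed outcomes]
Let $K_{\omega}=\delta_{\omega}$ and $b=0$. For a given $\og$, an update rule exists if and only if
$e^{-\lambda(\og,\omega)/a}\ge\sum_{n}\alpha^{n}e^{-c\lambda(\gamma^{n},\omega)/a}$ for all $\omega$. This is Vovk's condition. For $c=1$ it is the usual $(1/a)$-mixability.
\end{example}

\begin{definition}[Scenario]
A \textbf{scenario} is a random pair $(i,\omega)$, where the label $i$ takes finitely many values with probabilities $\beta_{i}>0$, together with a forecast $\gamma^{i}\in\Gamma_{0}$ for each label. It is \textbf{finite} if $\omega$ also takes finitely many values. Put
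$$p_{i}=\E[K_{\omega}\mid i],\qquad m=\sum_{i}\beta_{i}p_{i},\qquad f_{i}=\frac{dp_{i}}{dm}\le\frac{1}{\beta_{i}},$$
$$I=\sum_{i}\beta_{i}\int f_{i}\ln f_{i}\,dm,\qquad J=\sum_{i}\beta_{i}\int(1-\sqrt{f_{i}})^{2}dm .$$
\end{definition}

Thus $I$ is the mutual information between the label and the signal, and $J\le I$ is its Hellinger counterpart.

\begin{definition}[Regular game]
The game is \textbf{regular} if $\mathcal{Y}$ is countable, $\Gamma$ is a convex set with a Hausdorff topology, and each $\lambda(\cdot,\omega)$ is convex and has compact sublevel sets.
\end{definition}

In the applications, continuous signals are reduced to countable ones by rounding.

\section{Mixability of Losses with Hidden Outcomes}
\label{sec-main}

\begin{theorem}[Characterization of Achievable Guarantees]
\label{thm-main}
For a regular game the following are equivalent.
\begin{enumerate}
\item[(i)] The triple $(c,a,b)$ is achievable.
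\item[(ii)] Every finite scenario satisfies
\begin{equation}
\inf_{\gamma\in\Gamma}\E\lambda(\gamma,\omega)\le c\,\E\lambda(\gamma^{i},\omega)+aI+b .
\label{eq-info}
\end{equation}
\item[(iii)] The game is $(c,a,b)$-mixable.
\end{enumerate}
In any game with measurable $\lambda$, $K$ and strategies, regular or not, (i) implies \eqref{eq-info} for all scenarios.
\end{theorem}

In words, the learner's excess loss must be covered, at the rate $a$, by the information that the signal carries about which advice was the right one.

The passage from (ii) to (iii) rests on the following lemma. It adapts the minimax argument of \cite{lg}; the use of a Hellinger version for high-probability bounds is taken from \cite{foster}.

\begin{lemma}[Duality]
\label{lem-dual}
In a regular game, fix positive weights $\alpha\in\Delta_{N}$ and forecasts $\gamma^{1},\dots,\gamma^{N}$. If \eqref{eq-info} holds for all finite scenarios that use these forecasts, then \eqref{eq-mix} has a solution for $\psi=\ln$. If it holds with $J$ in place of $I$, then \eqref{eq-mix} has a solution for $\psi=\psi_{*}$.
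\end{lemma}

\begin{proof}
For $\zeta=(\og,\alpha(\cdot))\in\Gamma\times\Delta_{N}^{\mathcal{Y}}$, let $F_{n,\omega}(\zeta)$ be the left side of \eqref{eq-mix} minus its right side. The integral is a countable average of functions bounded above by $\psi(1/\alpha^{n})$. Hence $F_{n,\omega}$ is convex, is lower semicontinuous in the product topology, and has compact sublevel sets. By compactness it is enough to find, for any $\tau>0$ and finitely many functions $F_{k}=F_{n_{k},\omega_{k}}$, a point at which all $F_{k}\le\tau$.

Suppose there is none. Then the nonempty convex set of real vectors $u$ that dominate some $(F_{k}(\zeta))_{k}$ is disjoint from $\{u:\max_{k}u_{k}<\tau\}$. A separating hyperplane gives a probability vector $w$ such that
\begin{equation}
\sum_{k}w_{k}F_{k}(\zeta)\ge\tau\quad\text{whenever all }F_{k}(\zeta)\text{ are finite.}
\label{eq-sep}
\end{equation}
Consider the scenario in which $(i,\omega)=(n_{k},\omega_{k})$ with probability $w_{k}$, and set $\beta_{n}=f_{n}=0$ for unused labels. For $s\in(0,1)$ take
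$$\alpha^{n}(y)=(1-s)\beta_{n}f_{n}(y)+s\alpha^{n}$$
if $m(y)>0$, and $\alpha^{n}(y)=\alpha^{n}$ otherwise. Then all $F_{k}$ are finite. The $w$-average of the integrals in \eqref{eq-mix} is at least
$$\Psi_{s}=\sum_{n:\beta_{n}>0}\beta_{n}\int\psi\Big(\frac{(1-s)\beta_{n}f_{n}}{\alpha^{n}}\Big)dp_{n}.$$
For $\psi=\ln$, as $s\to0$ this tends to $I+\KL(\beta\|\alpha)\ge I$. For $\psi=\psi_{*}$, put $\rho_{n}=\int\sqrt{f_{n}}\,dm\le1$, so that $\sum_{n}\beta_{n}\rho_{n}=1-J/2$. By the Cauchy--Schwarz inequality,
$$\lim_{s\to0}\Psi_{s}=4\Big(1-\sum_{n}\sqrt{\alpha^{n}\beta_{n}}\,\rho_{n}\Big)\ge4\big(1-\sqrt{1-J/2}\big)\ge J .$$
Taking the infimum over $\og$ in \eqref{eq-sep} now contradicts the hypothesis in both cases.
\end{proof}

For the converse we hide the good expert among slightly more than $e^{TI}$ random ones, so that the signals do not suffice to locate it. This is a sequential form of the soft covering argument of information theory \cite{wyner,hv}.

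\begin{proof}[Proof of Theorem \ref{thm-main}]
Lemma \ref{lem-dual} gives (ii)$\Rightarrow$(iii), and Lemma \ref{lem-aa} in Appendix \ref{app-aa} gives (iii)$\Rightarrow$(i). Assume (i). Fix a scenario and $\tau>0$, denote the left side of \eqref{eq-info} by $V$, and let $N=\lceil e^{T(I+2\tau)}\rceil$.

Draw an index $\nu$ uniformly from $\{1,\dots,N\}$ and labels $i_{t}^{n}\sim\beta$ for all $t,n$, all independently. At step $t$, expert $n$ announces the forecast attached to $i_{t}^{n}$. The outcome $\omega_{t}$ is drawn afresh from the law of $\omega$ given $i=i_{t}^{\nu}$. Each realization of these draws is an adversary. Averaging \eqref{eq-achievable} with $n=\nu$ over them, we get
\begin{equation}
\E H_{T}\le cT\,\E\lambda(\gamma^{i},\omega)+a\ln N+bT .
\label{eq-upper}
\end{equation}

Let $\mathcal{F}_{t}$ be generated by all labels up to step $t$ and all signals before step $t$. It determines $\og_{t}$. The conditional law of $\nu$ given $\mathcal{F}_{t}$ is
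$$w_{t}^{n}=\frac{R_{t}^{n}}{N\overline{R}_{t}},\qquad R_{t}^{n}=\prod_{s<t}f_{i_{s}^{n}}(y_{s}),\qquad\overline{R}_{t}=\frac1N\sum_{n}R_{t}^{n}.$$
So $i_{t}^{\nu}=i$ has conditional probability $\widehat\beta_{t,i}=\sum_{n}w_{t}^{n}\mathbb{I}[i_{t}^{n}=i]$. Since $\lambda\ge0$,
\begin{equation}
\E[\lambda(\og_{t},\omega_{t})\mid\mathcal{F}_{t}]\ge V\min_{i}\big(\widehat\beta_{t,i}/\beta_{i}\big).
\label{eq-step}
\end{equation}
The labels of step $t$ are independent of each other and of $w_{t}$. Therefore
$$\E(\widehat\beta_{t,i}-\beta_{i})^{2}\le\E\sum_{n}(w_{t}^{n})^{2}=\E w_{t}^{\nu}.$$

We show that $\E w_{t}^{\nu}\to0$ as $T\to\infty$, uniformly in $t\le T$. The variable $\ln R_{t}^{\nu}$ is a sum of $t-1$ i.i.d.\ terms with mean $I\ge0$. Their variance is finite, because each $f_{i}\ln^{2}f_{i}$ is bounded. By Chebyshev's inequality, $R_{t}^{\nu}>e^{T(I+\tau)}$ has probability $O(1/T)$. Next, $\overline{R}_{t}$ is the density of the law of the past labels and signals with respect to the law under which the signals are i.i.d.\ from $m$ and independent of the labels. Hence $\overline{R}_{t}\le e^{-\tau T/2}$ has probability at most $e^{-\tau T/2}$. Outside these two events $w_{t}^{\nu}\le e^{-\tau T/2}$, as required.

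It follows from \eqref{eq-step} that $\liminf_{T}\E H_{T}/T\ge V$. With \eqref{eq-upper} this gives $V\le c\,\E\lambda(\gamma^{i},\omega)+a(I+2\tau)+b$. Let $\tau\to0$.
\end{proof}

\begin{example}[Square loss with a noisy bit]
Let $\Omega=\{0,1\}$, $\Gamma_{0}=\Gamma=[0,1]$ and $\lambda(\gamma,\omega)=(\gamma-\omega)^{2}$. The signal is $\omega$ flipped with probability $u<1/2$. For $c=1$ and $b=0$ the worst advice is $\gamma^{i}=\E[\omega\mid i]$, and \eqref{eq-info} becomes $\Var(\E[\omega\mid i])\le aI$. Pinsker's inequality gives $I\ge2(1-2u)^{2}\Var(\E[\omega\mid i])$, which is asymptotically tight as the conditional means tend to $1/2$. So $(1,a)$ is achievable if and only if $a\ge\frac{1}{2(1-2u)^{2}}$.
\end{example}

\section{Forecasting of Probability Distributions from Samples}
\label{sec-prob}

From now on forecasts and outcomes are probability distributions, and the signal is one sample: $K_{\omega}=\omega$.

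\subsection{Table of Guarantees}

Table \ref{tab} collects the results of this section. Its terms are defined in the subsections below.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|c|c|c|}
\hline
\textbf{Loss} & \textbf{Advice} & \textbf{Factor} & \textbf{Additive term} & \textbf{Theorem}\\\hline
$\WW_{2}^{2}$ on $\R^{D}$ & $B$-admissible & $2+\varepsilon$ & $\Theta(B/\varepsilon)\ln N$ & \ref{thm-w2}, \ref{thm-lower}\\\hline
$\SW_{2}^{2}$ on $\R^{D}$ & $B$-admissible & $2+\varepsilon$ & $O(B/\varepsilon)\ln N$ & \ref{thm-w2}, \ref{thm-lower}\\\hline
$\WW_{2}^{2}$ on $\R^{D}$ & Reweightings of $q$ & $3$ & $\Theta(C_{P}(q))\ln N$ & \ref{thm-lower}\\\hline
Cost $\chi$, compact space & Arbitrary & $\kappa(\chi)$ & $\|\chi\|_{\infty}\sqrt{T\ln N}$ & \ref{thm-cost}\\\hline
$\WW_{p}^{p}$, ball of radius $R$ & Arbitrary & $\max(2,2^{p-1})$ & $(2R)^{p}\sqrt{T\ln N}$ & \ref{thm-cost}\\\hline
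\end{tabular}
\caption{Guarantees from one sample per step. In the first two rows no factor $c\le2$ admits an additive term $a\ln N$. In the last two rows any smaller factor forces an additive term linear in $T$.}
\label{tab}
\end{table}

\subsection{Wasserstein-2 and Sliced Wasserstein-2 Distances}

Let $\Gamma=\Omega=\PP$ be the set of Borel probability measures with finite second moment. The loss $\WW_{2}^{2}(\gamma,\omega)$ is the minimum of $\E\|x-y\|^{2}$ over couplings of $x\sim\gamma$ and $y\sim\omega$. To get the sliced loss $\SW_{2}^{2}$, replace the cost by $\langle\theta,x-y\rangle^{2}$ and average the minimum over a uniformly random unit vector $\theta$. Both losses are convex in $\gamma$, their square roots are metrics, and $\SW_{2}\le\WW_{2}$.

The \textbf{Poincar\'e constant} $C_{P}(q)\in[0,\infty]$ is the least constant such that
$$\Var_{q}(\varphi)\le C_{P}(q)\int\|\nabla\varphi\|^{2}dq$$
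for all smooth $\varphi$ that are bounded together with their derivatives. It is finite for log-concave measures \cite{bobkov}. For an $L$-Lipschitz image of a standard Gaussian vector, a common form of generative model, it is at most $L^{2}$ in every dimension.

\begin{definition}[Admissible advice]
Forecasts $\gamma^{1},\dots,\gamma^{N}\in\PP$ are $B$-\textbf{admissible} if $C_{P}(\gamma^{n})\le B$ and $\WW_{2}^{2}(\gamma^{n},\gamma^{n'})\le B$ for all $n,n'$.
\end{definition}

\subsubsection{Constant Additive Term}

\begin{theorem}[Aggregation in Wasserstein Distance]
\label{thm-w2}
There is an absolute constant $C$ with the following property. Let $\lambda$ be $\WW_{2}^{2}$ or $\SW_{2}^{2}$ on $\R^{D}$, and let $B>0$ and $0<\varepsilon\le1$. Suppose that the advice is $B$-admissible at each step. Then the learner has a strategy, independent of $T$, such that for arbitrary outcomes in $\PP$ and all $T,n$,
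$$\E H_{T}\le(2+\varepsilon)\,\E L_{T}^{n}+\frac{CB}{\varepsilon}\ln N .$$
Moreover, for each $\delta\in(0,1)$, with probability at least $1-\delta$,
$$H_{T}\le(2+\varepsilon)\min_{n}L_{T}^{n}+\frac{CB}{\varepsilon}\ln\frac{N}{\delta}\qquad\text{for all }T .$$
\end{theorem}

The Poincar\'e inequality enters only through the following known fact; see \cite{liu} for its history and a better constant. A proof is included in Appendix \ref{app-poincare}.

\begin{lemma}[Transport--Variance Inequality]
\label{lem-tv}
If $q\in\PP$ has $C_{P}(q)\le B$ and $f$ is a bounded probability density with respect to $q$, then $\WW_{2}^{2}(fq,q)\le4B\Var_{q}(f)$.
\end{lemma}

By Lemma \ref{lem-dual}, our task is to find a good forecast in every finite scenario. Fix one, with $B$-admissible advice $q_{i}=\gamma^{i}$.

To treat both losses at once, let $|\cdot|$ be either the Euclidean norm or the seminorm $|\langle\theta,\cdot\rangle|$ for a unit vector $\theta$. Write $(\cdot,\cdot)$ for its bilinear form, and $W^{2}$ for the optimal cost $\int|x-y|^{2}$ between finite measures of equal mass. The cost $W^{2}$ is homogeneous of degree one and subadditive in the pair of measures. Also $W\le\WW_{2}$, and $W$ satisfies the triangle inequality. In particular, $W^{2}$ between the ends of a chain of four moves is at most $4$ times the sum of their costs.

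Let $\pi_{i,\omega}$ be an optimal coupling of $z\sim q_{i}$ and $y\sim\omega$. Then $\pi_{i}=\E[\pi_{i,\omega}\mid i]$ couples $q_{i}$ with $p_{i}$. Put
$$e_{i}(y)=\E_{\pi_{i}}\big[|y-z|^{2}\mid y\big],\qquad\ell_{i}=\int e_{i}\,dp_{i}=\E[W^{2}(q_{i},\omega)\mid i],\qquad\ell=\sum_{i}\beta_{i}\ell_{i}.$$
For a bounded function $k\ge0$ let $(P_{i}k)(z)=\E_{\pi_{i}}[k(y)\mid z]$. If $M=\int k\,dp_{i}$, then
\begin{align}
W^{2}\big(kp_{i},(P_{i}k)q_{i}\big)&\le\int ke_{i}\,dp_{i},\label{eq-pull}\\
W^{2}\big((P_{i}k)q_{i},Mq_{i}\big)&\le\frac{4B}{M}\Var_{p_{i}}(k)\qquad(M>0).\label{eq-flat}
\end{align}
For \eqref{eq-pull} use the plan $k(y)\,d\pi_{i}$. For \eqref{eq-flat} apply Lemma \ref{lem-tv} to the density $P_{i}k/M$, and note that conditional expectation does not increase variance.

Our first step shows that experts who are accurate and hard to tell apart must be close to each other.

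\begin{lemma}[Spread of the Advice]
\label{lem-spread}
We have $\Lambda:=\sum_{i,j}\beta_{i}\beta_{j}W^{2}(q_{i},q_{j})\le16\ell+512BJ$.
\end{lemma}

\begin{proof}
Let $h_{ij}^{2}=\int(\sqrt{f_{i}}-\sqrt{f_{j}})^{2}dm$. At each point, the average of the integrand over $i,j$ is twice the variance of $\sqrt{f_{i}}$ over $i$. Hence $\sum_{i,j}\beta_{i}\beta_{j}h_{ij}^{2}\le2J$, and it is enough to prove
\begin{equation}
W^{2}(q_{i},q_{j})\le8(\ell_{i}+\ell_{j})+256Bh_{ij}^{2}.
\label{eq-pair}
\end{equation}
If $h_{ij}>1/2$, this follows from $W^{2}(q_{i},q_{j})\le B$. Otherwise the measure $\min(f_{i},f_{j})m$ has mass $M=1-\frac12\int|f_{i}-f_{j}|\,dm\ge1-h_{ij}\ge\frac12$. Write it as $kp_{i}=k'p_{j}$ with $0\le k,k'\le1$. Then
$$\Var_{p_{i}}(k)+\Var_{p_{j}}(k')\le\int(1-k)^{2}dp_{i}+\int(1-k')^{2}dp_{j}=\int_{f_{i}\ne f_{j}}\frac{(f_{i}-f_{j})^{2}}{\max(f_{i},f_{j})}\,dm\le4h_{ij}^{2}.$$
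Apply \eqref{eq-pull} and \eqref{eq-flat} along the chain $Mq_{i}\to(P_{i}k)q_{i}\to kp_{i}\to(P_{j}k')q_{j}\to Mq_{j}$. We get $MW^{2}(q_{i},q_{j})\le4(\ell_{i}+\ell_{j}+16Bh_{ij}^{2}/M)$, which implies \eqref{eq-pair}.
\end{proof}

The second step is the source of the factor $2$. With $k\equiv1$ it says that the forecast $p_{i}$ costs at most $2\ell_{i}$. In general the forecast shares only a part of $p_{i}$, and the omitted part earns a discount.

\begin{lemma}[Partial Resampling]
\label{lem-resample}
Let $\gamma\in\PP$ and $0\le k\le1$ satisfy $kp_{i}\le\gamma$. Then
$$\E[W^{2}(\gamma,\omega)\mid i]\le2\ell_{i}-\tfrac14S+\tfrac52U,$$
where $S=\int(1-k)e_{i}\,dp_{i}$ and $U=W^{2}\big(\gamma-kp_{i},(1-P_{i}k)q_{i}\big)$.
\end{lemma}

\begin{proof}
We condition on $i$ throughout. Couple $z\sim q_{i}$ and $x\sim\gamma$ by the sum of the plan $k\,d\pi_{i}$ and an optimal plan for $U$. Draw $\omega$ independently of $(z,x)$, and then draw $y\sim\pi_{i,\omega}(\cdot\mid z)$. For each $\omega$ the pair $(x,y)$ couples $\gamma$ with $\omega$. Also $(z,y)\sim\pi_{i}$, and $x,y$ are independent given $z$. With $\xi(z)=\E[y-z\mid z]$ we obtain
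$$\E W^{2}(\gamma,\omega)\le\E|x-y|^{2}=(\ell_{i}-S+U)+\ell_{i}-2\,\E\big(\E[x-z\mid z],\xi\big).$$
The two parts of the plan give $\E[x-z\mid z]=(\xi-u)+v$. Here $u=\E[(1-k(y))(y-z)\mid z]$, and $v$ is the contribution of the plan for $U$. By the Cauchy--Schwarz inequality, $\E|u|^{2}\le S$ and $\E|v|^{2}\le U$. It remains to use
\[
-2(\xi-u+v,\xi)=-2|\xi|^{2}+2(u-v,\xi)\le\tfrac12|u-v|^{2}\le\tfrac34|u|^{2}+\tfrac32|v|^{2}.\qedhere
\]
\end{proof}

Now we need one forecast for all labels. The mixture $m$ does not work, since some $p_{j}$ may put a tiny mass very far away. We therefore thin $m$ wherever the labels disagree, and replace the removed mass by the mixture of the experts. The discount in Lemma \ref{lem-resample} then pays for the outliers that remain.

\begin{lemma}[Thinned Mixture]
\label{lem-key}
For $0<\varepsilon\le1$ there is $\og\in\PP$, the same for all choices of $|\cdot|$, such that
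$$\E W^{2}(\og,\omega)\le(2+\varepsilon)\ell+10^{8}BJ/\varepsilon .$$
\end{lemma}

\begin{proof}
Let $\tau=\varepsilon/320$ and define
$$d_{i}=(1-f_{i})_{+},\qquad d=\sum_{i}\beta_{i}d_{i},\qquad g=\frac{1-\tau}{1+40d},\qquad Z=\int(1-g)\,dm,$$
$$\og=g\,m+Z\sum_{j}\beta_{j}q_{j}.$$
We have $1-g=\tau+40gd$, so $Z\ge\tau$. Since $d_{i}\le2|1-\sqrt{f_{i}}|$,
\begin{equation}
\int d^{2}\,dm\le\sum_{i}\beta_{i}\int d_{i}^{2}\,dm\le4J .
\label{eq-d}
\end{equation}

Put $k_{i}=g\min(1,1/f_{i})$. Then $k_{i}p_{i}=g(1-d_{i})m\le\og$. Let $S_{i}$ and $U_{i}$ be the quantities of Lemma \ref{lem-resample} for $\og$ and $k_{i}$. Since $1-k_{i}\ge1-g\ge40gd$,
\begin{equation}
\sum_{i}\beta_{i}S_{i}\ge40G,\qquad\text{where }G=\sum_{j}\beta_{j}\int g\,d\,e_{j}\;dp_{j}.
\label{eq-gain}
\end{equation}

To bound $U_{i}$, set $M_{ij}=Z+\int gd_{i}\,dp_{j}\ge\tau$ and $M_{i}=\sum_{j}\beta_{j}M_{ij}=\int(1-k_{i})\,dp_{i}$. Consider the chain
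\begin{multline*}
\og-k_{i}p_{i}=\sum_{j}\beta_{j}(gd_{i}\,p_{j}+Zq_{j})
\ \xrightarrow{\,1\,}\ \sum_{j}\beta_{j}\big(P_{j}(gd_{i})+Z\big)q_{j}\\
\xrightarrow{\,2\,}\ \sum_{j}\beta_{j}M_{ij}q_{j}
\ \xrightarrow{\,3\,}\ M_{i}q_{i}
\ \xrightarrow{\,4\,}\ (1-P_{i}k_{i})q_{i}.
\end{multline*}
We bound the cost of each move, averaged over $i$ with weights $\beta_{i}$.

\emph{Move 1.} By \eqref{eq-pull}, applied for each $j$, the average cost is at most $G$.

\emph{Move 2.} Apply \eqref{eq-flat} for each $j$ to the function $gd_{i}+Z$. Its variance under $p_{j}$ is at most $\int d_{i}^{2}\,dp_{j}$. By \eqref{eq-d} the average cost is at most $16BJ/\tau$.

\emph{Move 3.} We have $0\le M_{ij}-\tau\le\int d_{i}\,dp_{j}+40\int d\;dm$. By \eqref{eq-d} and the inequalities of Jensen and Minkowski, $\sum_{i,j}\beta_{i}\beta_{j}(M_{ij}-\tau)^{2}\le82^{2}J$. Using $M_{ij}\le2\tau+(M_{ij}-\tau)^{2}/(4\tau)$ and $W^{2}(q_{i},q_{j})\le B$, we bound the average cost by
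$$\sum_{i,j}\beta_{i}\beta_{j}M_{ij}W^{2}(q_{i},q_{j})\le2\tau\Lambda+41^{2}BJ/\tau .$$

\emph{Move 4.} We have
$$0\le1-\tau-k_{i}\le(1-1/f_{i})_{+}+40\,d\min(1,1/f_{i}).$$
Moreover $(1-1/f)_{+}^{2}f\le4(1-\sqrt f)^{2}$ and $\min(1,1/f)^{2}f\le1$. Together with \eqref{eq-d} and Minkowski's inequality this gives $\sum_{i}\beta_{i}\Var_{p_{i}}(k_{i})\le82^{2}J$. By \eqref{eq-flat} for the function $1-k_{i}$, the average cost is at most $4\cdot82^{2}BJ/\tau$.

Since $16+41^{2}+4\cdot82^{2}<3\cdot10^{4}$, we conclude that
$$\sum_{i}\beta_{i}U_{i}\le4\big(G+2\tau\Lambda+3\cdot10^{4}BJ/\tau\big).$$
Insert this and \eqref{eq-gain} into Lemma \ref{lem-resample}. The terms with $G$ cancel, and
$$\E W^{2}(\og,\omega)\le2\ell+20\tau\Lambda+3\cdot10^{5}BJ/\tau .$$
By Lemma \ref{lem-spread} the right side is at most $(2+\varepsilon)\ell+(32\varepsilon+9.6\cdot10^{7}/\varepsilon)BJ$.
\end{proof}

The forecast in Lemma \ref{lem-key} does not depend on the direction $\theta$. So the inequality can be integrated over directions, in the spirit of the integral losses of \cite{kvb}, and it holds for $\SW_{2}^{2}$ as well as for $\WW_{2}^{2}$.

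\begin{proof}[Proof of Theorem \ref{thm-w2}]
If $N=1$ the learner copies the expert, so let $N\ge2$. Fix a countable subset of the $B$-admissible $N$-tuples that is dense among them for $\WW_{2}$. At step $t$ the learner replaces the advice by the first tuple $(\tilde\gamma^{n})$ of this subset that is within $r_{t}$ of it in each coordinate. The learner also rounds the sample to a countable grid, moving it by at most $r_{t}$. The rounded sample has a law $\tilde\omega$ with $\WW_{2}(\omega,\tilde\omega)\le r_{t}$.

The game with $\Gamma=\PP$ and outcomes supported on the grid is regular for the weak topology. Indeed, both losses are weakly lower semicontinuous, and their sublevel sets have bounded second moments. Lemma \ref{lem-key} with $\varepsilon/2$ and Lemma \ref{lem-dual} give a forecast $\og$ and an update rule that satisfy \eqref{eq-mix} for the rounded data, with $\psi=\psi_{*}$ and the constants $(2+\varepsilon/2,\ 2\cdot10^{8}B/\varepsilon,\ 0)$.

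Let $s=\varepsilon/12$, so that $(1+s)^{2}(2+\varepsilon/2)\le2+\varepsilon$. By the triangle inequality,
\begin{align*}
\lambda(\og,\omega)&\le(1+s)\lambda(\og,\tilde\omega)+(1+1/s)r_{t}^{2},\\
\lambda(\tilde\gamma^{n},\tilde\omega)&\le(1+s)\lambda(\gamma^{n},\omega)+4(1+1/s)r_{t}^{2}.
\end{align*}
Hence \eqref{eq-mix} holds for the original data with $\psi=\psi_{*}$, $c=2+\varepsilon$, $a=2(1+s)10^{8}B/\varepsilon$ and $b=b_{t}=O(r_{t}^{2}/\varepsilon)$. Choose the $r_{t}$ so that $\sum_{t}b_{t}\le B$. The strategy depends only on the rounded data, which take countably many values, so it is measurable. Lemma \ref{lem-aa} gives both bounds.
\end{proof}

\subsubsection{Lower Bounds}

\begin{theorem}[Optimality]
\label{thm-lower}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\Gamma_{0}$ consist of the $B$-admissible pair $\mathcal{N}(0,B)$ and $\delta_{0}$ on the first coordinate axis of $\R^{D}$. If $(c,a)$ is achievable for $\WW_{2}^{2}$ or $\SW_{2}^{2}$, then $c>2$. For $\WW_{2}^{2}$ and $c=2+\varepsilon$ with $\varepsilon\le1/4$, also $a\ge B/(2\varepsilon)$.
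\item[(b)] Let $q\in\PP$, and let $\Gamma_{0}$ consist of the probability measures $fq$ with $\frac12\le f\le\frac32$. If $(c,a)$ is achievable for $\WW_{2}^{2}$, with any $c$, then $a\ge C_{P}(q)$. Conversely, $(3,a)$ is achievable for every $a>4C\cdot C_{P}(q)$.
\end{enumerate}
\end{theorem}

Thus, for bounded reweightings of $q$, an additive term $a\ln N$ is possible if and only if $q$ satisfies a Poincar\'e inequality.

\begin{proof}
(a) Take $\lambda=\WW_{2}^{2}$, $u\in(0,\frac12]$ and $\tau\in(0,1)$. With probability $1-\tau$, let both the advice and the outcome be $\gamma^{1}=\mathcal{N}(0,B)$. With probability $\tau$, let the advice be $\delta_{0}$ and the outcome be $\delta_{Y}$, where $Y\sim p=\mathcal{N}(0,(1-u)B)$. Since $I=\min_{m'}\sum_{i}\beta_{i}\KL(p_{i}\|m')$,
$$I\le\tau\KL(p\|\gamma^{1})=\tfrac\tau2\big(-u-\ln(1-u)\big)\le\tau u^{2}/2 .$$
Let $A^{2}=\E\lambda(\gamma^{1},\delta_{Y})=(2-u)B$. By the triangle inequality, a forecast at distance $r$ from $\gamma^{1}$ has expected loss at least $(1-\tau)r^{2}+\tau(A-r)^{2}\ge\tau(1-\tau)A^{2}$. Apply \eqref{eq-info}, divide by $\tau$ and let $\tau\to0$. With $c=2+\varepsilon$ we get
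$$B\big(u-\varepsilon(1-u)\big)\le au^{2}/2 .$$
For $\varepsilon\le0$ this fails at small $u$. For $0<\varepsilon\le1/4$ take $u=2\varepsilon$. On measures supported by a line $\SW_{2}^{2}=\WW_{2}^{2}/D$, so the same argument applies to $\SW_{2}^{2}$, with $B/D$ in place of $B$ in the last display.

(b) We linearize, as in \cite{ov}. Let $\varphi$ be a test function with $\int\varphi\,dq=0$ and variance $v$. For small $s>0$ take two equally likely labels, with advice and outcome both equal to $\gamma^{\pm}=(1\pm s\varphi)q$. The advice has zero loss, and $I\le s^{2}v$. Every forecast has expected loss at least $r^{2}/4$, where $r=\WW_{2}(\gamma^{+},\gamma^{-})$. So \eqref{eq-info} gives $r\le2s\sqrt{av}$. Taylor's formula along an optimal coupling yields
$$2sv=\int\varphi\,d(\gamma^{+}-\gamma^{-})\le r\Big(\int\|\nabla\varphi\|^{2}d\gamma^{-}\Big)^{1/2}+O(r^{2}).$$
Dividing by $s$ and letting $s\to0$, we get $v\le a\int\|\nabla\varphi\|^{2}dq$.

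Conversely, the bounds on $f$ give $C_{P}(fq)\le3C_{P}(q)$, and Lemma \ref{lem-tv} gives $\WW_{2}^{2}(fq,q)\le C_{P}(q)$. So the advice is $B$-admissible for every $B\ge4C_{P}(q)$, and Theorem \ref{thm-w2} applies with $\varepsilon=1$.
\end{proof}

\subsubsection{Independent Samples}

\begin{corollary}[Dimension-Free Oracle Inequality]
\label{cor-iid}
Let $\gamma^{1},\dots,\gamma^{N}$ be $B$-admissible and let $0<\varepsilon\le1$. There is an estimator $\widehat\gamma$ which, given $T$ independent samples from any $\omega\in\PP$, satisfies with probability at least $1-\delta$
$$\WW_{2}^{2}(\widehat\gamma,\omega)\le(2+\varepsilon)\min_{n}\WW_{2}^{2}(\gamma^{n},\omega)+\frac{CB\ln(N/\delta)}{\varepsilon T}.$$
Conversely, let $c<2$ and $r_{T}\to0$. Already for $N=2$ and $B=1$, no estimator satisfies $\WW_{2}^{2}(\widehat\gamma,\omega)\le c\min_{n}\WW_{2}^{2}(\gamma^{n},\omega)+r_{T}$ with probability at least $2/3$ for all $T$, $D$ and $\omega$.
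\end{corollary}

\begin{proof}
For the first claim take $\widehat\gamma=\frac1T\sum_{t}\og_{t}$ and use Theorem \ref{thm-w2} and convexity.

The second is a birthday argument, as in \cite{chan,bkm}. Fix $T$ with $\sqrt{r_{T}}+\sqrt{c+r_{T}}<\sqrt2$. Let $\gamma^{1}=\mathcal{N}(0,\mathrm{Id}/D)$ and $\gamma^{2}=\delta_{0}$. Let $\omega$ be uniform on $10T^{2}$ independent points $x_{j}\sim\gamma^{1}$. As $D\to\infty$, all $\|x_{j}\|\to1$ in probability, and
$$\int\max_{j}\langle x,x_{j}\rangle\,d\gamma^{1}(x)\le\sum_{j}\|x_{j}\|/\sqrt D\to0 .$$
Hence $\WW_{2}^{2}(\gamma^{2},\omega)\to1$ and $\WW_{2}^{2}(\gamma^{1},\omega)\to2$ in probability.

The $T$ samples from this random $\omega$ repeat a point with probability at most $1/10$. So their law is within $1/10$ in total variation of the law of $T$ samples from $\gamma^{1}$. The guarantee for the target $\gamma^{1}$ then gives $\WW_{2}^{2}(\widehat\gamma,\gamma^{1})\le r_{T}$ with probability at least $2/3-1/10$. With probability at least $1/3-1/10$ the guarantee for $\omega$ holds too. For large $D$ the two inequalities contradict the triangle inequality.
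\end{proof}

\subsection{General Optimal Transport Costs}

Let $\mathcal{X}$ be a compact metric space with at least two points. Let $\chi\ge0$ be a continuous cost on $\mathcal{X}\times\mathcal{X}$ that vanishes exactly on the diagonal. Take $\Gamma_{0}=\Gamma=\Omega$ to be all Borel probability measures on $\mathcal{X}$, and let $\lambda(\gamma,\omega)$ be the minimum of $\E\chi(x,y)$ over couplings. Define $\kappa(\chi)\le\infty$ as the least constant such that
$$\E\chi(Y',Y)\le\kappa(\chi)\,\E\chi(z,Y)$$
for all $z\in\mathcal{X}$ and all i.i.d.\ random points $Y,Y'$.

\begin{theorem}[Optimal Factor for a Transport Cost]
\label{thm-cost}
If $\kappa(\chi)<\infty$, then for all $N,T$ the learner can guarantee, for every $n$,
$$\E H_{T}\le\kappa(\chi)\,\E L_{T}^{n}+\|\chi\|_{\infty}\sqrt{T\ln N}.$$
If $c<\kappa(\chi)$, there is $b>0$ such that, for $N=2$, every $T$ and every strategy, some adversary forces $\E H_{T}\ge c\min_{n}\E L_{T}^{n}+bT$.
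\end{theorem}

\begin{proof}
In a finite scenario define $\pi_{i,\omega}$ and $\pi_{i}$ as before, now for the cost $\chi$. Given $i$, draw $(z,x)\sim\pi_{i}$, an independent $\omega$, and $y\sim\pi_{i,\omega}(\cdot\mid z)$. For each $\omega$ the pair $(x,y)$ couples $p_{i}$ with $\omega$, and $x,y$ are i.i.d.\ given $z$. Hence $\E\lambda(p_{i},\omega)\le\kappa(\chi)\E\lambda(\gamma^{i},\omega)$.

Replacing $p_{i}$ by $m$ changes the loss by at most $\|\chi\|_{\infty}$ times their total variation distance. By Pinsker's inequality, for every $a>0$,
$$\E\lambda(m,\omega)-\kappa(\chi)\E\lambda(\gamma^{i},\omega)\le\|\chi\|_{\infty}\sqrt{I/2}\le aI+\|\chi\|_{\infty}^{2}/(8a).$$
We may assume $N\ge2$. If $\mathcal{X}$ is finite, the game is regular, and Theorem \ref{thm-main} with the best $a$ gives the additive term $\|\chi\|_{\infty}\sqrt{T\ln N/2}$. In general, round the samples to a finite net, and the advice to measures on the net with rational weights. By uniform continuity of $\chi$, this changes all losses by an arbitrarily small amount.

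Now let $c<\kappa(\chi)$. Choose a law $m$ and a point $z$ such that $\Phi(\gamma)=\iint\chi\,d\gamma\,dm$ satisfies $2\tau:=\Phi(m)-c\Phi(\delta_{z})>0$. The experts always announce $m$ and $\delta_{z}$. Nature either always plays $m$, or plays $\delta_{Y_{t}}$ with independent $Y_{t}\sim m$. The signals have the same law in both cases, and hence so do the learner's forecasts. The expected excess losses over $c$ times the loss of the first and of the second expert are, respectively,
$$X_{1}=\sum_{t}\E\lambda(\og_{t},m),\qquad X_{2}=\sum_{t}\big(\E\Phi(\og_{t})-c\Phi(\delta_{z})\big).$$
The functions $\Phi$ and $\lambda(\cdot,m)$ are weakly continuous, and the latter vanishes only at $m$. By compactness there is $A>0$ with $\Phi(\gamma)+A\lambda(\gamma,m)\ge\Phi(m)-\tau$ for all $\gamma$. Thus $AX_{1}+X_{2}\ge\tau T$, and we can take $b=\tau/(1+A)$.
\end{proof}

\begin{example}[Wasserstein-$p$ distance]
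For $\chi(x,y)=\|x-y\|^{p}$ on a Euclidean ball, $\kappa(\chi)=\max(2,2^{p-1})$. If $0<p\le2$, then $\chi$ is a squared Hilbert distance \cite{schoenberg}, which gives $\kappa\le2$. The map $Y\mapsto Y-Y'$ has norm at most $\sqrt2$ on $L^{2}$ and at most $2$ on $L^{\infty}$, so interpolation gives $\kappa\le2^{p-1}$ for $p\ge2$; compare \cite{ww}. For the lower bounds let $Y$ take two values. If one of them is $z$ and has probability close to $1$, the ratio approaches $2$. If they are equally likely and $z$ is their midpoint, the ratio is $2^{p-1}$.
\end{example}

\section{Conclusion}

With hidden outcomes, the achievable guarantees are described exactly by a one-step information inequality. Applied to transport losses, it shows that forecasts can be aggregated in Wasserstein distance from single samples in any dimension, although the distance itself cannot be estimated at a comparable rate. For $\WW_{2}^{2}$ the price is a factor arbitrarily close to $2$, and the additive term is governed by the Poincar\'e constants and the spread of the experts.

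These results concern what is statistically possible. Each step of our learner solves a convex feasibility problem, in general of infinite dimension, and we do not give an efficient implementation. The absolute constant in Theorem \ref{thm-w2} is large and has not been optimized.

\appendix

\section{Transport--Variance Inequality}
\label{app-poincare}

We prove Lemma \ref{lem-tv} by the Hamilton--Jacobi method of \cite{bgl}. Suppose first that $q$ has a Lebesgue density. By mollification, the Poincar\'e inequality then holds for bounded Lipschitz functions. For such a function $\varphi$ let
$$Q_{t}(x)=\inf_{x'}\Big\{\varphi(x')+\frac{\|x-x'\|^{2}}{2t}\Big\},\qquad Q_{0}=\varphi .$$
This function is bounded and Lipschitz in $(t,x)$, and $\partial_{t}Q_{t}=-\frac12\|\nabla Q_{t}\|^{2}$ almost everywhere \cite{villani}. Put $f_{t}=f+(1-t)^{2}(1-f)\ge(1-t)^{2}$ and $G_{t}=\int\|\nabla Q_{t}\|^{2}dq$. For almost all $t\in[0,1]$,
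\begin{align*}
\frac{d}{dt}\int Q_{t}f_{t}\,dq
&\le-\tfrac12(1-t)^{2}G_{t}+2(1-t)\int Q_{t}(f-1)\,dq\\
&\le-\tfrac12(1-t)^{2}G_{t}+2(1-t)\sqrt{BG_{t}\Var_{q}(f)}\ \le\ 2B\Var_{q}(f).
\end{align*}
Hence $\int Q_{1}f\,dq-\int\varphi\,dq\le2B\Var_{q}(f)$. By Kantorovich duality, the supremum of the left side over $\varphi$ is $\frac12\WW_{2}^{2}(fq,q)$.

For general $q$, convolve both $q$ and $fq$ with $\mathcal{N}(0,s\,\mathrm{Id})$. By the decomposition of variance, the Poincar\'e constant becomes at most $B+s$. The new relative density is a conditional expectation of $f$, so its variance does not increase. Let $s\to0$. \qed

\section{Aggregating Algorithm with Hidden Outcomes}
\label{app-aa}

The learner starts from the weights $\alpha_{1}^{n}=1/N$. At step $t$ it solves \eqref{eq-mix} for the current weights and advice, and announces the resulting forecast $\og_{t}$. After seeing the signal it sets $\alpha_{t+1}^{n}=\alpha_{t}^{n}(y_{t})$. The weights stay positive almost surely, because the integral in \eqref{eq-mix} cannot be $-\infty$.

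\begin{lemma}
\label{lem-aa}
Suppose that at step $t$ inequality \eqref{eq-mix} holds with the constants $(c,a,b_{t})$. If $\psi=\ln$, then
$$\E H_{T}\le c\,\E L_{T}^{n}+a\ln N+\sum_{t\le T}b_{t}.$$
If $\psi=\psi_{*}$, the same holds with $2a$ in place of $a$. In that case, moreover, with probability at least $1-\delta$,
$$H_{T}\le cL_{T}^{n}+6a\ln(N/\delta)+\sum_{t\le T}b_{t}\qquad\text{for all }T\text{ and }n .$$
\end{lemma}

\begin{proof}
Let $\E_{t}$ denote the expectation over $y_{t}$ given the earlier moves. For $\psi=\ln$, inequality \eqref{eq-mix} reads
$$\lambda(\og_{t},\omega_{t})+a\,\E_{t}\ln\frac{1}{\alpha_{t+1}^{n}}\le c\,\lambda(\gamma_{t}^{n},\omega_{t})+a\ln\frac{1}{\alpha_{t}^{n}}+b_{t}.$$
All terms are nonnegative, so we may take expectations and use induction on $t$. This gives the first bound. The second follows from $\psi_{*}\le2\ln$.

For the last bound put $x_{t}=\big(\lambda(\og_{t},\omega_{t})-c\lambda(\gamma_{t}^{n},\omega_{t})-b_{t}\big)/(4a)$. Then \eqref{eq-mix} gives $\E_{t}\sqrt{\alpha_{t}^{n}/\alpha_{t+1}^{n}}\le1-x_{t}\le e^{-x_{t}}$. Therefore
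$$e^{x_{1}+\dots+x_{T}}\sqrt{\alpha_{1}^{n}/\alpha_{T+1}^{n}}$$
is a nonnegative supermartingale that starts at $1$. By Ville's inequality and a union bound, with probability at least $1-\delta$ it stays below $N/\delta$ for all $T$ and $n$. The square root is at least $N^{-1/2}$, so $\sum_{t\le T}x_{t}\le\frac32\ln(N/\delta)$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{aamand} A.~Aamand, M.~Aliakbarpour, J.~Y. Chen, S.~Silwal, R.~Stevens, and L.-Y. Zou. A good way to find good hypotheses. arXiv:2612.03066, 2026.

\bibitem{bellemare} M.~G. Bellemare et al. The Cramer distance as a solution to biased Wasserstein gradients. arXiv:1705.10743, 2017.

\bibitem{birge} L.~Birg\'e. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 42, 2006.

\bibitem{bobkov} S.~G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. \emph{Ann. Probab.}, 27, 1999.

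\bibitem{bgl} S.~G. Bobkov, I.~Gentil, and M.~Ledoux. Hypercontractivity of Hamilton--Jacobi equations. \emph{J. Math. Pures Appl.}, 80, 2001.

\bibitem{bkm} O.~Bousquet, D.~Kane, and S.~Moran. The optimal approximation factor in density estimation. In \emph{COLT}, 2019.

\bibitem{chan} S.-O. Chan, I.~Diakonikolas, R.~Servedio, and X.~Sun. Near-optimal density estimation in near-linear time using variable-width histograms. In \emph{NeurIPS}, 2014.

\bibitem{foster} D.~J. Foster, A.~Rakhlin, A.~Sekhari, and K.~Sridharan. On the complexity of adversarial decision making. In \emph{NeurIPS}, 2022.

\bibitem{hv} T.~S. Han and S.~Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory}, 39, 1993.

\bibitem{kale} S.~Kale, A.~Shaeiri, and K.~Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.

\bibitem{kvb} A.~Korotin, V.~V'yugin, and E.~Burnaev. Mixability of integral losses: a key to efficient online aggregation of functional and probabilistic forecasts. \emph{Pattern Recognition}, 120, 2021. arXiv:1912.07048.

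\bibitem{lattimore} T.~Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. In \emph{COLT}, 2022.

\bibitem{lg} T.~Lattimore and A.~Gy\"orgy. Mirror descent and the information ratio. In \emph{COLT}, 2021.

\bibitem{liu} Y.~Liu. The Poincar\'e inequality and quadratic transportation-variance inequalities. \emph{Electron. J. Probab.}, 25, 2020.

\bibitem{nwr} J.~Niles-Weed and P.~Rigollet. Estimation of Wasserstein distances in the spiked transport model. \emph{Bernoulli}, 28, 2022.

\bibitem{ov} F.~Otto and C.~Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 173, 2000.

\bibitem{paris} Q.~Paris. Online learning with exponential weights in metric spaces. arXiv:2103.14389, 2021.

\bibitem{russo} D.~Russo and B.~Van Roy. An information-theoretic analysis of Thompson sampling. \emph{J. Mach. Learn. Res.}, 17, 2016.

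\bibitem{schoenberg} I.~J. Schoenberg. Metric spaces and positive definite functions. \emph{Trans. Amer. Math. Soc.}, 44, 1938.

\bibitem{villani} C.~Villani. \emph{Topics in Optimal Transportation}. AMS, 2003.

\bibitem{vovk} V.~Vovk. A game of prediction with expert advice. \emph{J. Comput. System Sci.}, 56, 1998.

\bibitem{weissman} T.~Weissman and N.~Merhav. Universal prediction of individual binary sequences in the presence of noise. \emph{IEEE Trans. Inform. Theory}, 47, 2001.

\bibitem{ww} L.~R. Williams and J.~H. Wells. $L^{p}$ inequalities. \emph{J. Math. Anal. Appl.}, 64, 1978.

\bibitem{wyner} A.~D. Wyner. The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory}, 21, 1975.

\bibitem{yatracos} Y.~G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Ann. Statist.}, 13, 1985.

\end{thebibliography}

\end{document}
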